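\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{A Short Proof of DNN Exactness for Random Standard Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the doubly nonnegative (DNN) relaxation of the problem of minimizing a random quadratic form over the simplex. X.~Chen proved that, for independent absolutely continuous entries satisfying a tail condition, the relaxation has a unique optimizer, of rank one, with probability tending to one. For the Gaussian orthogonal ensemble (GOE), Chen bounded the failure probability by $K(\ln n)^2/n^3$. We give a short, self-contained proof of both statements. A monotonicity argument shows that the DNN optimizer is almost surely unique whether or not the relaxation is exact, so it suffices to exhibit one optimizer of rank one. This removes the analysis of KKT systems, ties and equality cases that makes up most of the original proof. The theorem on DNN matrices of order four, which that proof quotes, is replaced by a direct dimension count.

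\smallskip\noindent\textbf{Mathematics Subject Classification.} 90C20; 90C22; 60B20; 05C80
\end{abstract}

\section{Introduction}
A symmetric matrix $Q$ defines the standard quadratic program (StQP)
\[
\min\{x^\top Qx:\ x\in\Delta^{n-1}\},\qquad \Delta^{n-1}:=\{x\in\R^n:\ x\ge0,\ \1^\top x=1\}.
\]
The problem is NP-hard; see Bomze~\cite{Bomze} and Bomze and de Klerk~\cite{BdK} for background. Its DNN relaxation replaces $xx^\top$ by any positive semidefinite matrix whose entries are nonnegative and sum to one. An optimizer of rank one solves the StQP.

Chen, Peng, and Zhang~\cite{CPZ}, Chen and Peng~\cite{CP}, and Chen and Pittel~\cite{CPi} showed that random StQPs have sparse solutions. More recently, Chen~\cite{Chen} proved that the DNN optimizer is unique and of rank one with high probability, under a general tail condition and with an explicit rate for the GOE. We reprove these two theorems with the same hypotheses and conclusions.

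The only earlier proof known to us is the one in~\cite{Chen}. It joins two indices when the corresponding entry of $Q$ is smaller than every diagonal entry. The DNN value decomposes over the components of this \emph{defect graph}, and a count of trees shows that these components usually have at most four vertices. We keep the graph, the decomposition and the count, all of which are Chen's, and include their brief proofs.

Our argument differs in two main respects. The first is uniqueness. In~\cite{Chen} it is built up from faces of the simplex to local StQPs, then to local relaxations, and finally to the global relaxation. This takes seven statements (Corollary~3.2 and statements 4.3--4.8 there), involving KKT matrices, second-order conditions and nonvanishing polynomials. We use only that the relaxation minimizes a linear function over a fixed compact set. Raising $Q_{ij}$ cannot raise the optimal $X_{ij}$, and this alone gives almost-sure uniqueness (Lemma~\ref{lem:unique}). The second is local exactness, for which~\cite{Chen} quotes the theorem of Diananda~\cite{Diananda}, also due to Maxfield and Minc~\cite{MM}, that DNN matrices of order at most four are completely positive. We prove what is needed by one rank-one perturbation (Lemma~\ref{lem:small}). In addition, a pointwise inequality replaces the integral estimates for the GOE.

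Both lemmas are known as statements; the contribution here is the shorter route to Chen's theorems. Uniqueness for almost every linear objective is classical; see Bolte, Daniilidis, and Lewis~\cite{BDL} and Udell and Boyd~\cite[Theorem~3]{UB}. Testing extremality by perturbations that respect the column space and the zero pattern is the standard method for DNN matrices; see Ycart~\cite{Ycart} and Hamilton-Jester and Li~\cite{HL}. The rank-two factorization that we use is also known; see Kalofolias and Gallopoulos~\cite{KG}. Among related results, G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} characterize the deterministic instances with an exact relaxation, and Chen~\cite{Chen2} finds the asymptotic probability that the GOE minimizer is not a vertex.

\section{Random model and main results}\label{sec:model}
Throughout, $\1$ is the all-ones vector, $E:=\1\1^\top$, the $e_i$ are the coordinate vectors, and $X[S]$ is the principal submatrix indexed by $S\subseteq[n]:=\{1,\dots,n\}$. The set
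\[
\D_r:=\{X\in\R^{r\times r}:\ X=X^\top,\ X\succeq0,\ X\ge0\text{ entrywise},\ \langle E,X\rangle=1\}
\]
is compact and convex, and it contains $xx^\top$ for every $x\in\Delta^{r-1}$. The DNN and StQP values of a symmetric matrix $A$ of order $r$ are
\[
\vartheta(A):=\min_{X\in\D_r}\langle A,X\rangle,\qquad
\mu(A):=\min_{x\in\Delta^{r-1}}x^\top Ax .
\]
A \emph{DNN optimizer} for $A$ is a matrix attaining the first minimum. If one of them is $xx^\top$ with $x\in\Delta^{r-1}$, then $\vartheta(A)=\mu(A)$, that is, the relaxation is \emph{exact}.

\begin{assumption}[Random model]\label{ass}
The matrix $Q$ is symmetric of order $n$, and $m_n:=\min_iQ_{ii}$.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item The entries $Q_{ij}$ with $i\le j$ are independent.
\item Each diagonal entry has distribution function $F_D$, each off-diagonal entry has distribution function $F_O$, and both laws have densities.
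\item As $n\to\infty$, $n^5\,\E[F_O(m_n)^4]\to0$.
\end{enumerate}
\end{assumption}

Put $M:=Q-m_nE$. Passing from $Q[S]$ to $M[S]$ lowers both objectives by the constant $m_n$ and leaves their optimizers unchanged.

\begin{definition}[Defect graph and candidates]
Distinct $i,j\in[n]$ are adjacent in the defect graph $G_n^-$ if $M_{ij}<0$. We write $\mathcal C$ for its set of components, and $\mathcal E_n$ for the event that all of them have at most four vertices.

For nonempty $S\subseteq[n]$, let $\Delta_S$ consist of the points of $\Delta^{n-1}$ that vanish outside $S$. Call $S$ a \emph{candidate}, with value $\mu(Q[S])$, if some minimizer of $x^\top Qx$ on $\Delta_S$ has support exactly $S$.
\end{definition}

The admissible KKT supports of~\cite{Chen} are candidates with the same values: each carries a positive stationary point on a face where the objective is convex, and such a point minimizes over that face.

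\begin{theorem}[Universal exactness; Chen~\cite{Chen}]\label{thm:main}
Under (A1) and (A2), the following hold for every $n$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Prob(\mathcal E_n)\ge1-125\binom n5\E[F_O(m_n)^4]$.
\item $\vartheta(M)=\min_{C\in\mathcal C}\vartheta(M[C])$. On $\mathcal E_n$, the relaxation for each $M[C]$, $C\in\mathcal C$, is exact.
\item Almost surely on $\mathcal E_n$, the StQP has a unique minimizer $x$, and $xx^\top$ is the only DNN optimizer for $Q$.
\item Almost surely, distinct candidates have distinct values. Almost surely on $\mathcal E_n$, each component has a unique DNN optimizer, of rank one, and the values $\vartheta(M[C])$ are pairwise distinct.
\end{enumerate}
If (A3) also holds, then $\Prob(\mathcal E_n)\to1$, and so
\[
\Prob(\text{the DNN optimizer is unique and has rank one})\to1 .
\]
\end{theorem}

Part (iv) is not used in our proof of the other parts. We include it because the absence of ties appears in the statement in~\cite{Chen}.

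\begin{theorem}[GOE rate; Chen~\cite{Chen}]\label{thm:goe}
Let the entries $Q_{ij}$, $i\le j$, be independent, with law $N(0,1)$ on the diagonal and $N(0,1/2)$ off it. There is an absolute constant $K$ such that, with probability at least $1-K(\ln n)^2/n^3$, the StQP has a unique minimizer $x$ and $xx^\top$ is the only DNN optimizer.
\end{theorem}

\section{Deterministic reduction to one component}

\begin{proposition}[{Decomposition; \cite[Proposition~3.1]{Chen}}]\label{prop:dec}
For every symmetric $Q$ we have $\vartheta(M)=\min_{C\in\mathcal C}\vartheta(M[C])$. If $C$ attains this minimum, any DNN optimizer for $M[C]$, padded with zeros, is a DNN optimizer for $M$.
\end{proposition}

\begin{proof}
Let $\lambda$ be the minimum. Since $M$ has a zero on its diagonal, $\lambda\le0$. For $X\in\D_n$,
\[
\langle M,X\rangle\ \ge\ \sum_{C\in\mathcal C}\langle M[C],X[C]\rangle
\ \ge\ \lambda\sum_{C\in\mathcal C}\langle E,X[C]\rangle\ \ge\ \lambda .
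\]
The first inequality holds because $M_{ij}X_{ij}\ge0$ between components. The second holds because $X[C]$ is $\langle E,X[C]\rangle$ times a member of $\D_{|C|}$. The third holds because the last sum is at most one. The padded matrix lies in $\D_n$ and has value $\lambda$.
\end{proof}

\section{Local exactness and global uniqueness}

\subsection{Exactness in order at most four}

\begin{lemma}[Small blocks have a rank-one optimizer]\label{lem:small}
Every symmetric matrix of order $r\le4$ has a DNN optimizer of the form $xx^\top$ with $x\in\Delta^{r-1}$.
\end{lemma}

\begin{proof}
Choose an optimizer $X$ that is an extreme point of $\D_r$, for instance one of largest Frobenius norm. We first find a nonzero vector $y$ in the column space of $X$, with entries of any sign, such that
\begin{equation}\label{eq:pattern}
y_iy_j=0\quad\text{whenever}\quad X_{ij}=0 .
\end{equation}
For this step we may delete the zero rows and columns of $X$ and pad $y$ with zeros afterwards. Since $X\succeq0$, the diagonal is then positive. If $X$ is diagonal or has no zero entry, any column will do. Otherwise there are off-diagonal entries $X_{ab}=0$ and $X_{cd}>0$. The columns $u:=Xe_a$ and $v:=Xe_b$ are linearly independent, because $u_a,v_b>0$ and $u_b=v_a=0$. Two cases remain.
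\begin{itemize}
\item If $\rank X=2$, every column is a combination of $u$ and $v$. Reading off the coefficients in rows $a$ and $b$ gives $X_{ij}=u_iu_j/u_a+v_iv_j/v_b$. Both terms are nonnegative, so $y=u$ satisfies~\eqref{eq:pattern}.
\item If $\rank X\ge3$, the column space contains a nonzero vector $y$ of the plane spanned by $e_c$ and $e_d$, because $3+2>r$. This vector satisfies~\eqref{eq:pattern}, since $X_{cc},X_{cd},X_{dd}>0$.
\end{itemize}

Write $y=Xw$. The Cauchy--Schwarz inequality gives $yy^\top\preceq(w^\top Xw)X$. By this and~\eqref{eq:pattern}, for small $\varepsilon>0$ both matrices $X_\pm:=X\pm\varepsilon yy^\top$ are positive semidefinite and entrywise nonnegative, with entry sums $s_\pm:=1\pm\varepsilon(\1^\top y)^2>0$. Thus
\[
X=\frac{s_+}{2}\cdot\frac{X_+}{s_+}+\frac{s_-}{2}\cdot\frac{X_-}{s_-}
\]
is a convex combination of two members of $\D_r$. Extremality forces $X_+=s_+X$, that is, $yy^\top=(\1^\top y)^2X$. As $y\ne0$, we get $\1^\top y\ne0$ and $X=xx^\top$ for $x:=y/(\1^\top y)$. Finally, $\1^\top x=1$ and $x=X\1\ge0$.
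\end{proof}

\subsection{Uniqueness in every order}

\begin{lemma}[Almost every linear objective has one minimizer]\label{lem:unique}
Let $\K$ be a nonempty compact set of symmetric $n\times n$ matrices. For Lebesgue-almost every symmetric $Q$, the function $X\mapsto\langle Q,X\rangle$ has exactly one minimizer on $\K$.
\end{lemma}

\begin{proof}
Fix $i\le j$, and let $N$ be the set of those $Q$ that have two minimizers with different $(i,j)$ entries. It suffices to show that $N$ is null. The set is Borel, because requiring a difference of at least $1/k$ defines a closed set, by compactness of $\K$.

Freeze all other entries, and let $Q(t)$ be the matrix with $Q_{ij}=Q_{ji}=t$. Suppose that $X$ is a minimizer for $Q(t)$ and $X'$ is one for $Q(t')$, where $t<t'$. Adding the two optimality inequalities gives
\[
\langle Q(t')-Q(t),\,X'-X\rangle\le0,\qquad\text{so}\qquad X'_{ij}\le X_{ij}.
\]
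For each $t$ with $Q(t)\in N$, pick a rational number strictly between the $(i,j)$ entries of two minimizers. By the last display, this rational strictly decreases as $t$ increases. Hence there are only countably many such $t$, and $N$ is null by Fubini's theorem.
\end{proof}

\section{Proof of universal exactness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Given the diagonal of $Q$, the edges of $G_n^-$ appear independently, each with probability $F_O(m_n)$. Inside a component with five or more vertices, one can grow a five-vertex tree by adding one neighbor at a time. The complete graph on $[n]$ contains $125\binom n5$ such trees, each with four edges. Take a union bound and then the expectation.

(ii) This is Proposition~\ref{prop:dec} together with Lemma~\ref{lem:small}.

(iii) On $\mathcal E_n$, the same two results give a DNN optimizer $xx^\top$ for $M$, and hence for $Q$, with $x\in\Delta^{n-1}$. By (A1) and (A2), $Q$ has a joint density. Lemma~\ref{lem:unique} with $\K=\D_n$ therefore shows that almost surely there is no other DNN optimizer. The relaxation is exact, so $x$ minimizes the StQP, and any StQP minimizer $z$ gives a DNN optimizer $zz^\top$. Then $z=zz^\top\1=xx^\top\1=x$.

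(iv) Almost surely, the conclusion of Lemma~\ref{lem:unique} holds simultaneously for the finitely many compact sets
\[
\{xx^\top:\ x\in\Delta_S\cup\Delta_T\}
\qquad\text{and}\qquad
\{X\in\D_n:\ X\text{ vanishes outside }S\times S\},
\]
where $S,T\subseteq[n]$ are nonempty. Candidates $S\ne T$ of equal value would give two minimizers on a set of the first kind, so there are none. The sets of the second kind give uniqueness of each local DNN optimizer, and on $\mathcal E_n$ it has rank one by Lemma~\ref{lem:small}. Also on $\mathcal E_n$, the number $\vartheta(M[C])+m_n=\mu(Q[C])$ is the value of a candidate contained in $C$, namely the support of a minimizer on $\Delta_C$. Different components thus have different values.

The final assertion follows from (i), (iii) and (A3).
\end{proof}

\section{The quantitative bound for the GOE}
Let $U:=F_D(m_n)$. Since $F_D$ is continuous, $U$ is the minimum of $n$ independent uniform variables, so $\Prob(U>u)=(1-u)^n\le e^{-nu}$ for $0\le u\le1$. Integrating against $pu^{p-1}\,du$ gives
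\begin{equation}\label{eq:moment}
\E[U^p]\le\Gamma(p+1)\,n^{-p}\qquad(p>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:goe}]
The case $n=1$ is trivial, so let $n\ge2$. With $\Phi$ the standard normal distribution function, we have $U=\Phi(m_n)$ and $q:=F_O(m_n)=\Phi(\sqrt2\,m_n)$. Below, $c_1,\dots,c_4$ are absolute constants.

The function $(1+x)e^{x^2/2}\Phi(-x)$ is positive and continuous on $[0,\infty)$, and it tends to $(2\pi)^{-1/2}$ at infinity by l'H\^opital's rule. It therefore lies between two positive constants, which gives
\[
\Phi(-\sqrt2\,x)\le\frac{c_1e^{-x^2}}{1+x}\le c_2(1+x)\,\Phi(-x)^2\qquad(x\ge0).
\]
Put $L:=\sqrt{2\ln n}$. If $m_n\le-L$, the first inequality gives $q\le c_1n^{-2}$. If $-L<m_n\le0$, the second gives $q\le c_2(1+L)U^2$. If $m_n>0$, then $q\le1\le4U^2$. In all cases,
\[
q^4\le c_3\bigl(n^{-8}+(\ln n)^2U^8\bigr).
\]
By~\eqref{eq:moment}, $\E[q^4]\le c_4(\ln n)^2n^{-8}$. Theorem~\ref{thm:main}(i) now yields $\Prob(\mathcal E_n)\ge1-K(\ln n)^2/n^3$, and Theorem~\ref{thm:main}(iii) completes the proof.
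\end{proof}

\section{Extensions and remaining questions}
One criterion covers the three further families treated in~\cite[Section~7]{Chen}.

\begin{proposition}[Comparison of tails]
Assume (A1) and (A2). If $F_O\le cF_D^{\rho}$ on $\R$ for constants $c<\infty$ and $\rho>5/4$, then (A3) holds.
\end{proposition}

\begin{proof}
By~\eqref{eq:moment}, $n^5\E[F_O(m_n)^4]\le c^4\,\Gamma(4\rho+1)\,n^{5-4\rho}\to0$.
\end{proof}

The comparison need only be checked where $F_D$ is small. For laws $N(0,\gamma^2)$ on the diagonal and $N(0,\sigma^2)$ off it, any $\rho$ with $5/4<\rho<\gamma^2/\sigma^2$ works. For left tails $F_D(-x)\sim c_Dx^{-\alpha_D}$ and $F_O(-x)\sim c_Ox^{-\alpha_O}$, take $\rho=\alpha_O/\alpha_D$. For a common lower endpoint $\ell$, with $F_D(\ell+t)\sim c_Dt^{\beta_D}$ and $F_O(\ell+t)\sim c_Ot^{\beta_O}$, take $\rho=\beta_O/\beta_D$. In each case, the requirement $\rho>5/4$ gives Chen's sufficient condition.

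The bound $r\le4$ enters Lemma~\ref{lem:small} only through the inequality $3+2>r$. In order five there are extreme DNN matrices that are not completely positive; see Burer, Anstreicher, and D\"ur~\cite{BAD}. Chen asks to what extent random five-vertex components produce a relaxation gap, and our argument does not address that question.

\end{document}
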